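# FILTERS VERSUS MERIT FUNCTIONS: A COMPETITIVE ANALYSIS OF INEXACT RESTORATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare filters and merit functions in inexact restoration methods whose two phases are black boxes, and whose acceptance test sees only the objective $f$ and the infeasibility $h$. A test is judged by adding, along its own iterates, the decreases that a merit function $f+P(h)$ could have guaranteed there. Here $P$ is any convex penalty that bounds the growth of $f$ in the feasibility phase. We describe a scale invariant filter which does not know $P$, and which keeps this sum within two logarithmic factors of the range of $f$ while the decreases stay above a tolerance. We then study deterministic rules that choose each test before evaluating its trial points and never revoke an accepted step. If the tests come from a family of Vapnik–Chervonenkis dimension $m$, the rule loses a factor $\Omega(R^{1/(2m+2)})$, where $R$ is the ratio between the largest infeasibility and the level below which restoration cannot raise $f$. This covers $f+\nu h$ with arbitrary updates of $\nu$, funnels, and filters of bounded size. A filter with $m$ adjustable entries attains the exponent. With no limit on the size, the best factor is $\Theta(\log R/\log\log R)$.

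## 1. Introduction.

Consider the problem

$$
\text{minimize } f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0,
\tag{1.1}
$$

with $x\in\mathbb R^n$. Let $h(x)$ be the Euclidean norm of $(c_{\mathcal E}(x),\max\{0,c_{\mathcal I}(x)\})$.

An inexact restoration method [11] alternates between an optimality phase, which lowers $f$ and may raise $h$, and a feasibility phase, which lowers $h$ and may raise $f$. An acceptance test decides how long the optimality step may be. The classical test uses a merit function $f+\nu h$ and a rule for updating $\nu$ [4, 7, 11].

**Filter algorithms.** Fletcher and Leyffer [5] replaced the merit function by a list of earlier pairs $(f,h)$, and rejected the points that these pairs dominate. Gonzaga, Karas and Vanti [8] proved that a filter can globalize two phases which know nothing about each other. They motivated the filter by the difficulty of choosing $\nu$, and suggested that theirs is about as small as convergence allows.

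A convergence theorem cannot tell whether the filter is a better device, because merit functions also converge. So do funnels [9], which Kiessling, Leyffer and Vanaret [10] interpret as filters with one entry. Complexity bounds are known for merit functions, for example in [1, 3], but they do not compare the devices. Two questions remain. Can a filter do as well as the best merit function, chosen with hindsight? If so, does it need many entries, or would a few well tuned parameters do the same?

The independence of the phases in [8] makes these questions precise: we can keep the phases and change only the test. Let $p_k$ be the decrease that a merit function $f+P(h)$ can guarantee in the $k$-th optimality phase, and let $\Delta$ be the range of $f$ over the run. The usual analysis of a merit function bounds $\sum p_k$ by a constant times the range of that function. We ask how large $\sum p_k/\Delta$ can be when the test does not know $P$. Under the hypotheses (H1) and (H2) below, the answers are as follows.

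- For the filter of Sec. 2, the ratio is at most a product of two logarithms, as long as the $p_k$ stay above a tolerance (Theorem 2.5). The penalty may be any valid convex function, and it may change at every iteration.
- Consider deterministic rules that choose each test before its trial points are evaluated and never revoke a step. Let $R$ be the largest infeasibility, in units of a level below which $P$ vanishes. If the tests form a family of dimension $m$, the best worst-case ratio is at least of order $R^{1/(2m+2)}$, for $R\ge128^{m+1}$ (Theorem 4.1). A filter achieves $O((m+1)R^{1/(2m+2)})$ (Theorem 5.3).
- With no restriction on the dimension, the best ratio for such rules is of order $\log R/\log\log R$ (Theorems 4.3 and 5.5).

Thus in this model a filter loses only logarithms, while every family of tests of fixed dimension loses a power of $R$. A polylogarithmic ratio requires $\Omega(\log R/\log\log R)$ filter entries, and $O(\log R)$ entries are enough. I know of no earlier comparison of this kind.

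**Related ideas.** Our filter differs from that of [8] in its margins and in the use it makes of old entries. Some change is necessary, as Sec. 6 shows. Margins adapted to the scale of the problem already appear in [5]. The classification of iterations by comparing the effects of the two phases on $f$ is close to that of [9]. Curtis and Nocedal [2] accept a step if some penalty parameter in an interval accepts it, which is similar in spirit to Lemma 2.2. The comparison with a choice made in hindsight is the competitive analysis of Sleator and Tarjan [13], and the notion of dimension is that of Vapnik and Chervonenkis [14].

**Scope.** We compare guaranteed decreases. We do not claim that the filter beats the actual run of a merit function on each problem, and we do not study superlinear convergence. The ratio $\sum p_k/\Delta$ is a finer measure than the worst-case number of iterations, because it charges a test for missing good steps. Corollary 4.2 and Sec. 6 give comparisons in numbers of iterations.

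The lower bounds do not cover randomized rules, watchdog techniques, or methods that restore a trial point before testing it. Nor do they cover rules that adjust $\nu$ after seeing the values at the trial point. That exclusion is unavoidable, since such a rule can imitate a filter.

**Structure of the paper.** Sec. 2 states the filter algorithm and proves the upper bound. Sec. 3 checks the hypotheses for the projected gradient method. Sec. 4 proves the lower bounds, and Sec. 5 gives filters that match them. Sec. 6 contains two examples.

**Hypotheses.** Iteration $k$ starts at a point $z^k$. The optimality phase has trial points $y_k(t)$, $t=1,\frac12,\frac14,\dots$. It may discard some of them by its own criteria, and we call the others *proposed*. The first proposed point that the test does not forbid is accepted and called $x^k$. The feasibility phase then takes $x^k$ to $z^{k+1}$. We write

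$$
\phi_k=f(z^k),\quad f_k=f(x^k),\quad h_k=h(x^k),\quad g_k=\phi_k-f_k,\quad \ell_k=\phi_{k+1}-f_k,
$$

and call $g_k$ the *gain* and $\ell_k$ the *loss*.

**(H1)** At all points $z^k$ and all proposed points, $f$ lies in a fixed interval of length $\Delta$, and $h\le\bar h$.

**(H2)** For each $k$ there are $G_k,S_k\ge0$ and $\bar t_k\in(0,1]$ with the following properties. Every proposed point satisfies $f(y_k(t))\le\phi_k-tG_k$. Every trial point with $t\le\bar t_k$ is proposed and satisfies $h(y_k(t))\le h(z^k)+t^2S_k$.

The second hypothesis describes a tangential descent step. None of our algorithms needs to know $G_k$, $S_k$ or $\bar t_k$. A feasibility phase may fail at an infeasible stationary point of $h$, and our results concern the iterations before any such failure.

**Penalties.** A *penalty* is a convex nondecreasing function $P:[0,\infty)\to[0,\infty)$ with $P(0)=0$. We shall often use the inequality

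$$
P(\theta s)\le\theta P(s),\qquad 0\le\theta\le1 .
\tag{1.2}
$$

A penalty is *valid* if $\ell_k\le P(h_k)$ for all $k$. This holds whenever the feasibility phase does not increase $f+P(h)$. Define

$$
p_k(P)=\max_{0\le t\le\bar t_k}\ \{\,tG_k-P(t^2S_k)\,\}.
\tag{1.3}
$$

If $z^k$ is feasible, this is the largest decrease of $f+P(h)$ that the inequalities in (H2) guarantee. If it is infeasible, the guarantee can only be smaller, because $P(h+s)-P(h)\ge P(s)$.

## 2. The algorithm.

A filter entry is a triple $(f_j,h_j,\ell_j)$ with $\ell_j>0$. It is *active at the level* $\phi$ if

$$
f_j-\ell_j\le\phi\le f_j+5\ell_j .
$$

ALGORITHM 2.1. *Filter algorithm.*

Data: $z^0$ and an empty filter. For $k=0,1,\dots$:

1. *Optimality phase.* A point $y$ is forbidden if some entry active at $\phi_k$ satisfies
$$f(y)\ge f_j-\ell_j\quad\text{and}\quad h(y)\ge h_j/2 .$$
Let $x^k$ be the first proposed point that is not forbidden.
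2. *Feasibility phase.* If $h_k=0$, set $z^{k+1}=x^k$. Otherwise find $z^{k+1}$ such that $h(z^{k+1})\le h_k/4$, and $h(z^{k+1})\le h_j/4$ for every entry active at $f(z^{k+1})$.
3. *Filter update.* If $\ell_k>g_k/2$, add $(f_k,h_k,\ell_k)$ to the filter ($h$-iteration). Otherwise leave the filter unchanged ($f$-iteration).

The margin in $f$ is the loss that was observed, so the tests do not change when $f$ and $h$ are multiplied by positive constants. An entry is ignored when the current level is far from it, relative to its loss.

Every entry has $h_j>0$, and at the start of iteration $k$

$$
h(z^k)\le h_j/4\quad\text{for all entries active at }\phi_k .
\tag{2.1}
$$

By (H2), all sufficiently short steps are therefore acceptable, and step 1 terminates.

Call a penalty $P$ *valid at iteration* $k$ if $\ell_j\le P(h_j)$ for the entries that are active at $\phi_k$. This is weaker than being valid. A large multiplier met at a distant level of the objective imposes no restriction.

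We first show that the filter accepts whatever a valid merit function accepts with a fixed safety factor.

LEMMA 2.2. *Let $P$ be valid at iteration $k$. If $h(y)\le h(z^k)+s$ with $s\ge0$, and $\phi_k-f(y)>6P(4s)$, then $y$ is not forbidden.*

*Proof.* Suppose that the active entry $j$ forbids $y$. By (2.1), $s\ge h_j/4$. Hence
$$
\phi_k-f(y)\le(f_j+5\ell_j)-(f_j-\ell_j)=6\ell_j\le6P(h_j)\le 6P(4s),
$$
a contradiction. □

LEMMA 2.3. *If $P$ is valid at iteration $k$, then $p_k(P)\le48\,g_k$.*

*Proof.* Assume that $p_k(P)>0$, and let $\tau$ attain the maximum in (1.3). Then $P(\tau^2S_k)<\tau G_k$ and $p_k(P)\le\tau G_k$. There is a trial value $t\in(\tau/48,\tau/24]$. By (1.2),
$$
6P(4t^2S_k)\le24(t/\tau)^2P(\tau^2S_k)<24(t/\tau)\,tG_k\le tG_k .
$$
By (H2) and Lemma 2.2, the point $y_k(t)$ is proposed and not forbidden. So the accepted step length is at least $t$, and $g_k\ge tG_k>p_k(P)/48$. □

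Next we show that the filter does not repeat its mistakes.

LEMMA 2.4. *Let $j<k$ be $h$-iterations such that $\ell_j,\ell_k\in(\sigma,2\sigma]$ and $h_j,h_k\in(H,2H]$, for some $\sigma,H>0$. Then $|f_j-f_k|>\sigma$.*

*Proof.* Suppose that $|f_j-f_k|\le\sigma$. Then $\phi_k\ge f_k\ge f_j-\ell_j$. Since $g_k<2\ell_k$, we also have
$$
\phi_k=f_k+g_k<f_j+\sigma+4\sigma\le f_j+5\ell_j .
$$
So the entry $j$ is active at $\phi_k$. As $h_k>H\ge h_j/2$, it forbids $x^k$, which is impossible. □

To state the main result, choose tolerances $\lambda\in(0,\Delta)$ and $\eta\in(0,\bar h)$ such that

$$
h_k\le\eta\quad\Longrightarrow\quad\ell_k\le\lambda .
\tag{2.2}
$$

If $P$ is valid, it is enough that $P(\eta)\le\lambda$. Set

$$
n_1=\lceil\log_2(\Delta/\lambda)\rceil,\qquad n_2=\lceil\log_2(\bar h/\eta)\rceil .
$$

The tolerances are used only in the analysis.

THEOREM 2.5. *Assume (H1), (H2) and (2.2). For each $k<N$, let $P_k$ be any penalty valid at iteration $k$, and put $p_k=p_k(P_k)$. Then for every interval $J$ of length $\delta>0$,*

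$$
\sum_{k<N,\ \phi_k\in J}\min\{p_k,48\delta\}\le2880\,n_1n_2\,\delta+192N\lambda .
\tag{2.3}
$$

*In particular,*

$$
\sum_{k<N}p_k\le2880\,n_1n_2\,\Delta+192N\lambda .
\tag{2.4}
$$

*The term $192N\lambda$ can be dropped from both inequalities if $p_k\ge96\lambda$ for all $k<N$.*

*Proof.* Let $J=[a,a+\delta]$, and let $\pi$ be the projection of $\mathbb R$ onto $[a-\delta,a+\delta]$. Let $\mathcal K$ be the set of $h$-iterations $k<N$ with
$$
a-\delta-2\ell_k\le f_k\le a+\delta,
$$
and put $\Lambda=\sum_{k\in\mathcal K}\min\{\ell_k,2\delta\}$.

At an $h$-iteration,
$$
\pi(\phi_{k+1})-\pi(\phi_k)\le\pi(f_k+\ell_k)-\pi(f_k).
$$
The right hand side is at most $\min\{\ell_k,2\delta\}$, and it vanishes unless $k\in\mathcal K$.

At an $f$-iteration, $\phi_{k+1}\le\phi_k-g_k/2$. So $\pi(\phi_k)$ does not increase, and it falls by at least $\frac12\min\{g_k,\delta\}$ if $\phi_k\in J$. The net fall of $\pi(\phi_k)$ over the run is at most $2\delta$. Hence the sum of $\min\{g_k,\delta\}$ over the $f$-iterations with $\phi_k\in J$ is at most $2(2\delta+\Lambda)$.

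An $h$-iteration with $\phi_k\in J$ has $g_k<2\ell_k$. It therefore belongs to $\mathcal K$, and $\min\{g_k,\delta\}\le2\min\{\ell_k,2\delta\}$. Altogether,

$$
\sum_{k<N,\ \phi_k\in J}\min\{g_k,\delta\}\le4\delta+4\Lambda .
\tag{2.5}
$$

It remains to bound $\Lambda$. The iterations with $\ell_k\le\lambda$ contribute at most $N\lambda$. The others have $\ell_k\in(\lambda,\Delta]$ and, by (2.2), $h_k\in(\eta,\bar h]$. They fall into at most $n_1n_2$ classes of the form $\ell_k\in(\sigma,2\sigma]$, $h_k\in(H,2H]$.

Within one class, the values $f_k$ lie in an interval of length $2\delta+4\sigma$. By Lemma 2.4, there are at most $2\delta/\sigma+5$ of them. Each contributes at most $2\min\{\sigma,\delta\}$, so the class contributes at most $14\delta$. Thus
$$
\Lambda\le14n_1n_2\delta+N\lambda .
$$
Now (2.5) and Lemma 2.3 give (2.3). Taking for $J$ the interval in (H1) gives (2.4), since $p_k\le48g_k\le48\Delta$.

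Finally, if $p_k\ge96\lambda$, then $g_k\ge2\lambda$. In that case no $h$-iteration has $\ell_k\le\lambda$, and the term $N\lambda$ is absent. □

COROLLARY 2.6. *In the setting of Theorem 2.5, suppose that $\phi_0,\dots,\phi_{N-1}$ are covered by intervals $J_1,\dots,J_q$, and that $p_k\ge|J_i|\ge96\lambda$ whenever $\phi_k\in J_i$. Then $N\le2880\,n_1n_2\,q$.*

*Proof.* By (2.3), each interval contains $\phi_k$ for at most $2880\,n_1n_2$ indices. □

The number $q$ is the iteration count that one expects from a merit function which is guaranteed to cross each $J_i$ in one step. A uniform bound $p_k\ge p$ gives $q=\lceil\Delta/p\rceil$. A bound $p_k\ge\gamma(\phi_k-f^*)$, used while $\phi_k-f^*\ge\varepsilon$, gives $q=O(\gamma^{-1}\log(\Delta/\varepsilon))$. The filter inherits these counts up to the two logarithms, even if the penalty is tuned separately on each interval.

## 3. Internal algorithms.

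We now check the hypotheses in the setting of [8]. Assume that all iterates and trial points lie in a convex compact set $X$, and that the problem functions have Lipschitz gradients near $X$. Assume also that the feasibility phase succeeds, with

$$
\ell_k\le\nu h_k
\tag{3.1}
$$

for some unknown $\nu>0$. This follows from the efficiency condition (H5) of [8].

Let $L(z)$ be the set of points $y$ such that
$$
\nabla c_i(z)^T(y-z)=0\quad(i\in\mathcal E),\qquad c_i(z)+\nabla c_i(z)^T(y-z)\le\max\{0,c_i(z)\}\quad(i\in\mathcal I).
$$
Let $d^k$ be the projection of $z^k-\nabla f(z^k)$ onto $L(z^k)$, minus $z^k$. A feasible limit of points $z^k$ along which $d^k\to0$ is called *stationary*. This is the approximate gradient projection condition of Martínez and Svaiter [12], in the form used in [8].

The optimality phase takes $y_k(t)=z^k+td^k$, and proposes this point if
$$
f(y_k(t))\le\phi_k-t\|d^k\|^2/2 .
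$$

Since $z^k\in L(z^k)$, we have $\nabla f(z^k)^Td^k\le-\|d^k\|^2$. So all points with $t\le\bar t$ are proposed, where $\bar t\in(0,1]$ depends only on the Lipschitz constant of $\nabla f$.

The set $L(z^k)$ is convex, so it contains $y_k(t)$. Taylor's formula for each constraint then gives
$$
h(y_k(t))\le h(z^k)+Kt^2\|d^k\|^2
$$
for a constant $K>0$. Thus (H2) holds with $G_k=\|d^k\|^2/2$ and $S_k=K\|d^k\|^2$.

For $P(s)=\nu s$ and $t_0=\min\{\bar t,1/(4\nu K)\}$, we obtain

$$
p_k(P)\ge t_0\|d^k\|^2/4 .
\tag{3.2}
$$

Moreover $h(z^{k+1})\le(h(z^k)+K\|d^k\|^2)/4$, and hence

$$
\sum_{k<N}h(z^k)\le\tfrac43h(z^0)+\tfrac K3\sum_{k<N}\|d^k\|^2 .
\tag{3.3}
$$

THEOREM 3.1. *Under the assumptions of this section, Algorithm 2.1 satisfies*
$$
\min_{k<N}\big(\|d^k\|^2+h(z^k)\big)=O(N^{-1}\log^2N).
$$
*In particular, $(z^k)$ has a stationary accumulation point.*

*Proof.* For large $N$, use (2.4) with $\lambda=1/N$ and $\eta=1/(\nu N)$. Then apply (3.2) and (3.3). □

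## 4. Lower bounds.

We now allow any acceptance mechanism. Describe a trial point $y$ by the pair $(g,h)=(\phi_k-f(y),h(y))$. A *test* is a set $T$ of rejected pairs which is monotone:
$$
(g,h)\in T,\quad g'\le g,\quad h'\ge h\quad\Longrightarrow\quad(g',h')\in T .
$$

A *rule* chooses a test $T_k$ before the $k$-th optimality phase, as a deterministic function of everything that has happened. It has unlimited memory, and it may demand any accuracy from the feasibility phase. The first proposed point outside $T_k$ is accepted. If there is none, $x^k=z^k$. Algorithm 2.1 is a rule in this sense.

A finite set of pairs is *shattered* by a family $\mathcal T$ of tests if each of its subsets is its intersection with some $T\in\mathcal T$. The *dimension* of $\mathcal T$ is the largest size of a shattered set. A rule has dimension at most $m$ if all its tests belong to one family of dimension at most $m$. Here are the usual cases.

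- The tests $g<\theta_0+\sum_{i=1}^q\theta_iP_i(h)$, with fixed functions $P_i$, have dimension at most $q+1$ [15]. For $f+\nu h$ this gives dimension at most 2, whatever the update of $\nu$ and whatever reference value is used, monotone or not.
- Tests given by a fixed Boolean combination of polynomial inequalities in $(g,h)$ and finitely many real parameters have finite dimension [6]. This includes a funnel combined with a sufficient decrease condition.
- Filters with at most $q$ entries have dimension at most $2q$. Indeed, no pair of a shattered set dominates another. If such pairs are ordered by $h$, each entry rejects consecutive ones. Rejecting exactly the odd ones among $2q+1$ pairs needs $q+1$ entries.

Normalize $\Delta=1$ and $\bar h=R>1$. The *waste* of a rule is the supremum of
$$
\sum_{k<N}p_k(P)
$$
over all $N$, all penalties with $P(1)=0$, and all runs in which (H1) and (H2) hold, $\bar t_k^2S_k\le R$, and $P$ is valid. The condition $P(1)=0$ is (2.2) with $\eta=1$ and a negligible $\lambda$. It plays the role of a tolerance.

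**The test problem.** The lower bounds use the problem

$$
\text{minimize } u\quad\text{subject to}\quad M(v^2+w^2-1)=0,\quad u\ge0 .
\tag{4.1}
$$

A run starts at a feasible point with $u=1$, and *finishes* when $\phi_k\le1/2$.

The optimality phase is driven by a *stream* of numbers $S_k\in[0,M]$. At the feasible point $z^k=(u,v,w)$, it uses the tangential direction
$$
\big(-\tfrac14,\ -w\sqrt{S_k/M},\ v\sqrt{S_k/M}\big).
$$
The trial point $y_k(t)$ then has
$$
g=t/4,\qquad h=t^2S_k .
$$
It is proposed if $h\le R$. So (H2) holds with $G_k=1/4$, and with $\bar t_k$ the largest $t\le1$ such that $t^2S_k\le R$. Only finitely many values $S_k$ will occur, and $M$ is any positive upper bound for them.

The feasibility phase normalizes $(v,w)$. Unless stated otherwise, it also replaces $u$ by $\min\{1,u+P(h_k)\}$. It moves the point by $O(h_k)$, as required in [8], and it does not increase $f+P(h)$. Note that $p_k(P)$ depends only on $S_k$ and $P$.

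THEOREM 4.1. *Let $\rho\ge8$ be a power of 2, and let $R\ge(2\rho^2)^{m+1}$. For every family of tests of dimension at most $m$ there is a penalty $P$, with $P(1)=0$, that has the following property. For every rule using this family, even one that knows $P$, there is a finite stream on which the run does not finish and*
$$
\sum_kp_k(P)\ge\rho/16 .
$$
*Consequently, if $R\ge128^{m+1}$, every rule of dimension at most $m$ has waste at least $R^{1/(2m+2)}/46$.*

*Proof.* For $i=1,\dots,m+1$, define
$$
A_i=\tfrac14(8\rho^4)^{i-m-1},\qquad B_i=2(2\rho^2)^{i-1},\qquad q_i=(A_i,B_i).
$$
The pairs $q_i$ are not shattered. So there is a set $I$ of indices such that no test in the family rejects exactly the $q_i$ with $i\in I$. Put
$$
X_i=B_i\quad(i\in I),\qquad X_i=\rho^2B_i\quad(i\notin I).
$$
Then $X_i\le R$. Let $P$ vanish on $[0,1]$, interpolate the points $(X_i,A_i)$ linearly, and keep its last slope beyond $X_{m+1}$.

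We check that $P$ is convex. Set $X_0=1$ and $A_0=0$. We have $X_i\ge2X_{i-1}$, so the slope on $[X_{i-1},X_i]$ is at most $2A_i/X_i$. For $1\le i\le m$ we also have $X_{i+1}\le2\rho^4X_i$, so the next slope is at least
$$
\frac{A_{i+1}}{2X_{i+1}}=\frac{4\rho^4A_i}{X_{i+1}}\ge\frac{2A_i}{X_i}.
$$

Now let the rule choose $T_k$. By the choice of $I$, there is an index $i$ for which one of the following holds:

(a) $i\in I$ and $q_i\notin T_k$;

(b) $i\notin I$ and $q_i\in T_k$.

Take $S_k=X_i/(4A_i)^2$. The trial point with gain $g$ then has $h=X_i(g/A_i)^2$. The trial point with $g=A_i$ exists, because $4A_i$ is a power of 2, and it is proposed. Using $t=2A_i$ in (1.3), we get

$$
p_k(P)\ge A_i/2-P(X_i/4)\ge A_i/4 .
\tag{4.2}
$$

An accepted point with $g\ge A_i$ yields no progress. Indeed, (1.2) gives $P(h)\ge(g/A_i)^2A_i\ge g$, and hence $\phi_{k+1}\ge\phi_k$.

In case (a), the trial point with $g=A_i$ is $q_i$, which is not rejected. So the accepted point has $g\ge A_i$.

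In case (b), the trial points with $A_i/\rho\le g\le A_i$ have $h\ge B_i$, and they are rejected by monotonicity. So the accepted point has either $g>A_i$ or $g<A_i/\rho$.

In both cases,
$$
\phi_k-\phi_{k+1}\le A_i/\rho\le4p_k(P)/\rho .
$$
Continue until $\sum p_k(P)\ge\rho/16$ for the first time. This happens, by (4.2). Since $p_k(P)\le1/4$, the objective has fallen at every stage by at most $1/4+1/\rho<1/2$. So the run has not finished.

For the last assertion, take the largest admissible $\rho$. It is at least $R^{1/(2m+2)}/(2\sqrt2)$. □

COROLLARY 4.2. *Let $R=(2\rho^2)^{m+1}$, and take the penalty and the stream of Theorem 4.1. Feed the stream to Algorithm 2.1, and restart it from $u=1$ with an empty filter whenever it finishes. It finishes at least*
$$
\gamma\,R^{1/(2m+2)}/\log^2R-1
$$
*times, where $\gamma>0$ is an absolute constant. In the same number of iterations, the rule does not finish once.*

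*Proof.* By (4.2), Theorem 2.5 applies without its last term, with $\eta=1$ and $\lambda=A_1/384$. Since $1/A_1\le4R^3$, we have $n_1n_2=O(\log^2R)$. So each run, finished or not, accounts for $O(\log^2R)$ of the sum $\sum p_k(P)\ge\rho/16$. □

*Remark.* The bound on the waste does not depend on hiding the direction from the rule, or on using unusual internal algorithms. Suppose that the line searches of the rule terminate, with step lengths $t_k>0$. Put
$$
s_0=w_0=0,\qquad s_{k+1}=s_k+t_k/2,\qquad w_{k+1}=w_k-S_kt_k^2 .
$$
The $w_k$ are distinct. Let $\chi_k$ be a smooth function equal to 1 near $w_k$ and to 0 near the other $w_j$. Consider the planar problem with objective and equality constraint
$$
f=\sum_k\chi_k(w)\Big(\phi_k-\frac{s-s_k}2\Big),\qquad c=\sum_k\chi_k(w)\big(w-w_k+4S_k(s-s_k)^2\big).
$$
The projected gradient direction at $z^k=(s_k,w_k)$ is always $(1/2,0)$. Its trial points have $g=t/4$ and $h=t^2S_k$. One Newton step in the variable $w$ takes $x^k$ to $z^{k+1}$.

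So this problem reproduces the run. No value or gradient seen before the $k$-th line search depends on $S_k$. The proof therefore applies also to rules that use these data and the current direction.

The next result shows that some loss remains for tests of any dimension, when $P$ is unknown.

THEOREM 4.3. *Let $\rho$ be a positive integer, and let $R\ge(2\rho^2)^\rho$. Every rule has waste at least $\rho/4$. Hence the waste of every rule is $\Omega(\log R/\log\log R)$.*

*Proof.* For $i=0,\dots,\rho$, let
$$
Y_i=(2\rho^2)^{\rho-i},\qquad P_i(h)=\max\{0,h/Y_i-1\}.
$$
We use (4.1), with a feasibility phase that either keeps $u$ or resets it to 1.

Stage $i$, for $i=0,\dots,\rho-1$, starts at $u=1$. Its first iteration has $S_k=0$ and no loss. Then come at most $\rho$ iterations with $S_k=Y_i$. If one of them accepts a step $t\ge1/\rho$, then $h_k\ge2Y_{i+1}$. In that case we reset $u$ to 1 and end the stage. The other iterations have no loss, and gain less than $1/(4\rho)$ each. So the run never finishes.

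Suppose that some stage $i$ has $\rho$ such iterations and no reset. We stop there and choose $P=P_i$. All earlier resets had $h_k\ge2Y_i$, so $P$ is valid. Each of the last $\rho$ iterations has $p_k(P)=1/4$.

Otherwise, all the stages end with a reset, and $P=P_\rho$ is valid. The first iteration of each stage has $p_k(P)=1/4$. □

## 5. Improvements.

We now match both lower bounds. The entries are placed at fixed values of $h$, and they move with the current level of the objective. The price is that the penalty must be valid for the whole run.

### 5.1. A filter with $m$ adjustable entries.

ALGORITHM 5.1. *Sliding filter.*

Data: $\bar h>0$, $r>1$ and $m\in\{0,1,\dots,\infty\}$. Put $H_i=\bar h\,r^{-i}$. Start with $D_0=+\infty$, with $D_i=0$ for $1\le i\le m$, and with $h(z^0)\le H_1/2$. For $k=0,1,\dots$:

1. *Optimality phase.* A point $y$ is forbidden if, for some $i$ with $0\le i\le m$,
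$$h(y)>H_{i+1}\quad\text{and}\quad f(y)>\phi_k-4D_i .$$
Let $x^k$ be the first proposed point that is not forbidden.
2. *Feasibility phase.* If $h_k=0$, set $z^{k+1}=x^k$. Otherwise find $z^{k+1}$ with $h(z^{k+1})\le h_k/4$ such that, after step 3, $h(z^{k+1})\le H_{i+1}/2$ whenever $D_i>0$.
3. *Filter update.* If $\ell_k>g_k/2$ ($h$-iteration) and $H_{i+1}<h_k\le H_i$ with $1\le i\le m$, set $D_i=\ell_k$.

We call $(H_{i+1},H_i]$ the *band* $i$. Any point with sufficiently small $h$ satisfies step 2.

For finite $m$, these tests have dimension at most $m$. Indeed, a pair outside the bands $1,\dots,m$ is treated in the same way by all tests. Of two pairs in one band, the one with the smaller gain is rejected whenever the other is.

LEMMA 5.2. *Assume (H2), and let $P$ be valid. If $0<\tau\le\bar t_k$, $\tau^2S_k\le\bar h$ and $P(\tau^2S_k)\le\tau G_k$, then*
$$
g_k\ge\tau G_k/(34\sqrt r).
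$$

*Proof.* Put $s=\tau^2S_k$. If $s=0$, no trial point with $t\le\tau$ is forbidden, and the claim follows.

Otherwise, let $j$ be the least index in $\{1,\dots,m+1\}$ with $H_j\le s/144$. If there is none, let $j=m+1$. In all cases $H_j\ge s/(144r)$. Put $\theta=\sqrt{H_j/s}$, and let $t$ be the largest trial value with $t\le\tau$ and $t^2S_k\le H_j/2$. Then
$$
t>\tfrac\tau2\min\{1,\theta/\sqrt2\}\ge\tau/(34\sqrt r).
$$
It is enough to show that $y_k(t)$ is not forbidden. Entries with $D_i=0$ forbid no proposed point.

If $i<j$ and $D_i>0$, then $h(y_k(t))\le H_{i+1}/2+H_j/2\le H_{i+1}$.

If $j\le i\le m$, then $\theta\le1/12$ and $t>\theta\tau/3$. By validity and (1.2),
$$
4D_i\le4P(H_j)\le4\theta^2\tau G_k\le tG_k .
$$
So no entry forbids $y_k(t)$. □

THEOREM 5.3. *Assume (H1), (H2) and $\bar t_k^2S_k\le\bar h$ for all $k$. Let $P$ be valid, and suppose that $m=\infty$ or $P(H_{m+1})=0$. Then Algorithm 5.1 satisfies*

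$$
\sum_kp_k(P)\le68\sqrt r\,\Big(\Delta+2\sum_{i=1}^m\min\{\Delta,P(H_i)\}\Big).
\tag{5.1}
$$

*In particular, with $\bar h=R$ and $r=R^{1/(m+1)}$, it is a rule of dimension at most $m$ with waste at most $68(2m+1)R^{1/(2m+2)}$.*

*Proof.* An $h$-iteration has $\ell_k>0$, so $h_k$ lies in a band $i$ with $1\le i\le m$. As $x^k$ was accepted, $\ell_k>g_k/2\ge2D_i$. Thus the losses of the $h$-iterations in one band at least double each time, and their sum is at most $2\min\{\Delta,P(H_i)\}$.

Let $\Lambda$ be the total loss of the $h$-iterations. We have
$$
\sum_{k<N}g_k=\phi_0-\phi_N+\sum_{k<N}\ell_k\le\Delta+\tfrac12\sum_{k<N}g_k+\Lambda,
$$
and therefore

$$
\sum_{k<N}g_k\le2(\Delta+\Lambda).
\tag{5.2}
$$

Lemma 5.2, applied to a maximizer in (1.3), gives $p_k(P)\le34\sqrt r\,g_k$. □

Theorems 4.1 and 5.3 have the same exponent. A filter whose waste is bounded by a power of $\log R$ must have $\Omega(\log R/\log\log R)$ entries. With $m=\lceil\log_2R\rceil$, the waste is $O(\log R)$.

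### 5.2. Stationarity of all accumulation points.

COROLLARY 5.4. *Under the assumptions of Sec. 3, run Algorithm 5.1 with $m=\infty$ and $r=2$. Let $\bar h$ be an upper bound for $4h$ and for $K\|\nabla f\|^2$ on $X$. Then*
$$
\sum_k\big(\|d^k\|^2+h(z^k)\big)<\infty .
$$
*Hence every accumulation point of $(z^k)$ is stationary, and a point with $\|d^k\|\le\varepsilon$ and $h(z^k)\le\varepsilon^2$ is found in $O(\varepsilon^{-2})$ iterations.*

*Proof.* Since $\|d^k\|\le\|\nabla f(z^k)\|$, we have $S_k\le\bar h$. For $P(s)=\nu s$, the series in (5.1) converges. Apply (3.2) and (3.3). □

### 5.3. The best possible factor.

THEOREM 5.5. *There is a rule, depending on $R$, whose waste is $O(\log R/\log\log R)$ as $R\to\infty$.*

*Proof.* Let $b\ge1$ be an integer, and put $Q=2^b$. Run Algorithm 5.1 with $\bar h=R$, $r=2$ and $m=\infty$, and with one addition. Call an $h$-iteration *large* if $\ell_k\ge1/Q$. After a large $h$-iteration in the band $i$, set $D_{i+b}=+\infty$ as well.

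At iteration $k$, all points with $h>F_k$ are forbidden, where $F_k=H_{i+1}$ and $i$ is the largest index with $D_i=+\infty$. The numbers $F_k$ do not increase. Lemma 5.2 holds at iteration $k$ with $2F_k$ in place of $\bar h$, because its proof then involves only this entry and the bands below it.

All $h$-iterations have $h_k>1$. The band index grows by more than $b$ from one large $h$-iteration to the next. So there are at most $1+b^{-1}\log_2R$ large ones, and each loses at most 1. The other $h$-iterations lose at most $2/Q$ in each band, by the doubling argument in the proof of Theorem 5.3. Since $Q\ge b$, (5.2) gives

$$
\sum_kg_k=O(1+b^{-1}\log R).
\tag{5.3}
$$

Consider an iteration with $p_k(P)>0$. Let $\tau_k$ be a maximizer in (1.3), and put $s_k=\tau_k^2S_k$. Some proposed point has $t>\tau_k/2$, so (H1) gives
$$
P(s_k)<\tau_kG_k\le2 .
$$
Let $k_1$ be the first such iteration with $s_k>2F_k$, if there is one. For $k<k_1$, Lemma 5.2 gives $p_k(P)=O(g_k)$, and (5.3) bounds the sum of these terms.

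Now let $k\ge k_1$. We have $P(F_{k_1})\le2$. By (1.2), the values $P(H_i)$ for the bands below $F_{k_1}$ add up to at most 4. So the $h$-iterations from $k_1$ on lose at most 8 in total, and the argument for (5.2) gives
$$
\sum_{k\ge k_1}g_k\le18 .
$$

Since $s_{k_1}\le R=2F_0$, the value $F_k$ was set by a large $h$-iteration. That iteration had infeasibility at most $2QF_k$, so $P(2QF_k)\ge1/Q$. By (1.2), $P(4Q^2F_k)\ge2$, and therefore $s_k<4Q^2F_k$ whenever $p_k(P)>0$. Lemma 5.2 applies with $\tau=\tau_k/(2Q)$ and gives $p_k(P)=O(Qg_k)$.

The waste is thus $O(Q+b^{-1}\log R)$. Take $Q$ of the order of $\sqrt{\log R}$. □

## 6. Two examples.

Both examples use the problem (4.1) and count the iterations needed to finish.

**The merit function $f+\nu h$.** Let $R=4$ and $P(h)=\max\{0,h-1\}$. Let $\kappa\ge2$, and allow the streams with $S_k\in\{4,4\kappa^2\}$. Then $p_k(P)\ge1/(8\kappa)$ for all $k$. By Corollary 2.6, Algorithm 2.1 finishes in $O(\kappa\log\kappa)$ iterations on every stream.

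Consider instead a method that chooses $\nu_k$ before the optimality phase, by any deterministic rule, and accepts $y$ when $f(y)+\nu_kh(y)\le f(z^k)$.

- If $\nu_k\le1/16$, take $S_k=4$. The full step is accepted, and the feasibility phase returns to $u=1$.
- If $\nu_k>1/16$, take $S_k=4\kappa^2$. An accepted step has $t<1/\kappa^2$, and it gains less than $1/(4\kappa^2)$.

The method needs more than $2\kappa^2$ iterations on this stream. So the merit function nearly squares the worst-case iteration count, however $\nu_k$ is raised or lowered.

**Margins proportional to $h$.** The filter of [8] uses the margin $\alpha h$ in the objective, with $\alpha\in(0,1)$. Let $s\in(0,1/4)$, let $S_k=s$ for all $k$, and take
$$
P(h)=\big(\tfrac1{4s}-1\big)h .
$$
Each full step has $h=s$, gains $1/4$ and loses $1/4-s$. The objective falls by $s>\alpha s$ from one accepted point to the next. So that filter accepts every full step and stores no permanent entry. It needs at least $1/(2s)$ iterations.

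On the other hand, $t=1/2$ in (1.3) shows that $p_k(P)\ge1/16$. Corollary 2.6 applies with $\bar h=s$, $\lambda=1/1536$ and $\eta=4s\lambda$. So Algorithm 2.1 finishes in a number of iterations that is bounded independently of $s$. This is why its margin is taken from the observed loss.

## REFERENCES

[1] L. F. Bueno and J. M. Martínez, *On the complexity of an inexact restoration method for constrained optimization*, SIAM Journal on Optimization, 30 (2020), pp. 80–101.

[2] F. E. Curtis and J. Nocedal, *Flexible penalty functions for nonlinear constrained optimization*, IMA Journal of Numerical Analysis, 28 (2008), pp. 749–769.

[3] N. Dimou and M. J. O'Neill, *A sequential cubic programming method with second-order complexity guarantees for equality constrained optimization*, arXiv:2604.02747, 2026.

[4] A. Fischer and A. Friedlander, *A new line search inexact restoration approach for nonlinear programming*, Computational Optimization and Applications, 46 (2010), pp. 333–346.

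[5] R. Fletcher and S. Leyffer, *Nonlinear programming without a penalty function*, Mathematical Programming, 91 (2002), pp. 239–269.

[6] P. W. Goldberg and M. R. Jerrum, *Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers*, Machine Learning, 18 (1995), pp. 131–148.

[7] F. A. M. Gomes, M. C. Maciel, and J. M. Martínez, *Nonlinear programming algorithms using trust regions and augmented Lagrangians with nonmonotone penalty parameters*, Mathematical Programming, 84 (1999), pp. 161–200.

[8] C. C. Gonzaga, E. Karas, and M. Vanti, *A globally convergent filter method for nonlinear programming*, SIAM Journal on Optimization, 14 (2003), pp. 646–669.

[9] N. I. M. Gould and Ph. L. Toint, *Nonlinear programming without a penalty function or a filter*, Mathematical Programming, 122 (2010), pp. 155–196.

[10] D. Kiessling, S. Leyffer, and C. Vanaret, *A unified funnel restoration SQP algorithm*, arXiv:2409.09208, 2024.

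[11] J. M. Martínez and E. A. Pilotta, *Inexact-restoration algorithm for constrained optimization*, Journal of Optimization Theory and Applications, 104 (2000), pp. 135–163.

[12] J. M. Martínez and B. F. Svaiter, *A practical optimality condition without constraint qualifications for nonlinear programming*, Journal of Optimization Theory and Applications, 118 (2003), pp. 117–133.

[13] D. D. Sleator and R. E. Tarjan, *Amortized efficiency of list update and paging rules*, Communications of the ACM, 28 (1985), pp. 202–208.

[14] V. N. Vapnik and A. Ya. Chervonenkis, *On the uniform convergence of relative frequencies of events to their probabilities*, Theory of Probability and Its Applications, 16 (1971), pp. 264–280.

[15] R. S. Wenocur and R. M. Dudley, *Some special Vapnik–Chervonenkis classes*, Discrete Mathematics, 33 (1981), pp. 313–318.
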